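# Differentially Private Regularization Paths: The Minimax Rate for the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differentially private release of a whole regularization path, that is, of a nearly optimal model for every regularization weight. For the least-squares Lasso with $n$ records and $d$ bounded features, we prove that the minimax excess objective under $(\epsilon,\delta)$-differential privacy is, up to logarithmic factors,

$$\min\Big\{\frac{d}{n\epsilon},\ \Big(\frac{\sqrt d}{n\epsilon}\Big)^{5/6},\ \frac{1}{(n\epsilon)^{4/7}}\Big\}.$$

One model can be released with error $\min\{\sqrt d/(n\epsilon),(n\epsilon)^{-2/3}\}$, so the path is polynomially more expensive. In the middle regime it is also polynomially cheaper than composition over a grid of weights. Our algorithm for that regime perturbs gradients, as does the ADMM of Xu et al. It uses the optimality gap, which here equals their convergence criterion, to bound how much privacy the records spend, and it covers the generalized Lasso as well. A single family of regression problems gives the lower bound in all three regimes.

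## I. Introduction

A curator of sensitive data seldom knows which model its users will want. One analyst prefers a very sparse predictor, while another tunes the sparsity on a validation set of her own. Without privacy constraints, the usual solution is to supply the entire regularization path [1], [2]. Under differential privacy (DP) [3], [4], each published model draws on the same budget, and the cost of that solution is unclear.

The central example is regularized least squares. Given $D=((a_1,b_1),\dots,(a_n,b_n))$, one solves

$$\min_{\|x\|_1\le1}\ \Big\{F_\lambda(x):=f(x)+\lambda g(x)\Big\},\qquad f(x)=\frac1{2n}\sum_{i=1}^n(\langle a_i,x\rangle-b_i)^2. \tag{1}$$

The choice $g(x)=\|x\|_1$ is the Lasso. The choice $g(x)=\|Ax\|_1$, with a public matrix $A$, is the generalized Lasso, which includes graph-guided fusion penalties. Write $N=n\epsilon$. Talwar, Thakurta and Zhang [5] showed that one Lasso model can be released with error $\tilde O(\min\{\sqrt d/N,N^{-2/3}\})$, and that the exponent $2/3$ is optimal in high dimension. To our knowledge, the minimax error of the Lasso path has remained open, including whether it exceeds that of one model.

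This question also arises for the private alternating direction method of multipliers (ADMM) of Xu et al. [6], who consider a fixed $\lambda$. They linearize the loss inside an augmented Lagrangian and add Gaussian noise only to its gradient, so the regularizer costs no privacy. They measure progress by a sum of two Bregman divergences, a criterion also used in [7].

Our main observation is that the optimality gap, which equals this criterion in our setting, controls privacy as well as accuracy. It shows that the iterates for neighboring weights make similar predictions on average. If we release only differences of gradients, a typical record therefore spends little of its budget. Some records still spend a great deal, and discarding them would cause too much bias. We instead move them into a separate covariance model, which is cheap to maintain because these records are few.

This paper makes three contributions.

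- We give an algorithm, DP-Path, that releases the path of (1) with error $\tilde O((\sqrt d/N)^{5/6})$ for every normalized convex regularizer. Composition over a grid gives only the exponent $4/5$.
- We prove a lower bound for the Lasso path in every dimension. It is polynomially larger than the error of one model whenever $d=N^{\Omega(1)}$.
- We show that DP-Path and two simpler methods match this bound up to logarithmic factors. The optimal rate changes at $d=N^{2/7}$ and at $d=N^{22/35}$.

Section II states the problem and discusses earlier work, and Section III collects the privacy tools. The algorithms appear in Section IV and the lower bound in Section V. Section VI concludes. Proofs are in the appendices.

## II. Related Work

### A. Problem Setting

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|_1\le1\}$. A mechanism publishes a map $\hat x:[0,1]\to\mathcal X$, and its error is

$$\mathrm{Err}=\sup_D\ \mathbb E\sup_{\lambda\in[0,1]}\Big[F_\lambda(\hat x(\lambda))-\min_{\mathcal X}F_\lambda\Big].$$

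We use the data normalization of [5].

**Assumption 1.** Each record satisfies $\|a_i\|_\infty\le1$ and $|b_i|\le1$.

**Assumption 2.** The regularizer $g:\mathbb R^d\to[0,\infty)$ is public, convex and 1-Lipschitz in the $\ell_1$-norm, with $g(0)=0$.

Assumption 2 holds for $\|Ax\|_1$ when every column of $A$ has $\ell_1$-norm at most 1. For the Lasso, $x=0$ is optimal for all $\lambda\ge1$, so $[0,1]$ covers the entire path.

We index the path by a multiplier. For the splitting $g(x)=y$, $y\le0$, the scaled augmented Lagrangian is $f(x)+\frac12(g(x)-y+u)^2$. Minimizing over $y$ leaves

$$\Phi_u(x)=f(x)+\chi(g(x)+u),\qquad \chi(v)=\tfrac12\max\{v,0\}^2. \tag{2}$$

ADMM would update $u$. We hold it fixed at each point of a grid in $[-1,1]$. The fitted values are Lipschitz in $u$, and the solutions cover every $\lambda$ (Lemma 3). This parameterization is analogous to Dudley's approximation of convex bodies [8].

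### B. Related Work

Without privacy, an $\alpha$-accurate path can be represented by roughly $\alpha^{-1/2}$ models [9]–[11]. Training these separately and composing multiplies the required sample size by $\alpha^{-1/4}$. With the solvers of [5], this leads to the rates $(\sqrt d/N)^{4/5}$ and $N^{-4/7}$.

Private hyperparameter selection [12], [13] avoids this overhead, but it publishes only the selected model. Ullman's mechanism for many convex minimization queries [14] does apply to paths. It needs at least about $\sqrt d/(\epsilon\alpha^2)$ records here, whereas DP-Path needs $\tilde O(\sqrt d/(\epsilon\alpha^{6/5}))$.

Several of our ingredients are established techniques. Gradient differences come from variance reduction [15], and Asi et al. [16] arranged them in a tree for private optimization. Per-record budgets are due to Feldman and Zrnic [17]. Correcting a model only after a failed private test is the principle of private multiplicative weights [18], which [19] extends to growing databases. Log-determinant divergences were used to learn matrices in [20], [21].

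Our lower bound uses orthogonal public rows as in [5]. It combines reconstruction with fingerprinting in the manner of [22], through the correlation argument of [23]. The new part is a design that makes one Lasso path read the secret data many times, in independent directions.

## III. Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $g'(x)$ is a subgradient. We put $H=\frac1n\sum_i a_ia_i^T$ and $\|x\|_H^2=x^THx$. The vertex set of $\mathcal X$ is $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of $\log(nd/\delta)$. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$ and $N\ge2$.

### A. Differential Privacy

**Definition 1 ([3], [4]).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if

$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$$

for every event $O$, whenever $D'$ is obtained from $D$ by replacing one record.

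### B. Rényi Differential Privacy

**Definition 2 ([24]).** A mechanism is $(q,\omega)$-RDP if its output laws on neighboring datasets have order-$q$ Rényi divergence at most $\omega$.

Such a mechanism is $(\omega+\frac{\log(1/\delta)}{q-1},\delta)$-DP [24].

### C. The Sparse Vector Technique

**Lemma 1 ([4]; see [14, Theorem 3.1]).** There is an $(\epsilon,\delta)$-DP mechanism SV that answers up to $Q$ adaptively chosen queries of sensitivity $4/n$ with $\top$ or $\bot$, and halts at the $M$-th $\top$. Suppose that

$$n\ge C\sqrt{M\log(2/\delta)}\,\log(4Q/\zeta)/(\epsilon\beta).$$

Then, with probability at least $1-\zeta$, every query answered $\bot$ has value less than $\beta$, and every query answered $\top$ has value greater than $\beta/2$.

## IV. Differentially Private Path Algorithms

### A. Differentially Private Path by Gradient Perturbation

Fix a target accuracy $\alpha\in(0,1/2]$ and let $L=\lceil\log_4(1/\alpha)\rceil$. The *knots* are the multiples of $2^{-L}$ in $(-1,1)$. There are $k=2^{L+1}-1<4/\sqrt\alpha$ of them.

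The knots form a binary tree. The root $0$ has level 0, and a knot $u$ of level $\ell<L$ has children $u\pm2^{-\ell-1}$. We give the root a dummy parent $\varnothing$. Set

$$\ell_0=\Big\lceil\tfrac25\log_2\tfrac1\alpha\Big\rceil,\quad K=2^{\ell_0},\quad \varphi=\frac{73}{K^2},\quad \beta=\frac{\alpha}{2L+2},\quad M=\Big\lfloor\frac{256d\varphi^2}{\beta^2}\Big\rfloor+1 .$$

Let $T$ be the least positive integer with $T\ge B^4/\beta^2$, where $B^2=2\log(16kTd/\alpha)$. The step size is $\eta=1/(3\sqrt T)$.

At each knot we take $T$ linearized steps on the augmented Lagrangian, with an entropic proximal term suited to $\mathcal X$. Each gradient is computed as a difference from the gradient at the parent's solution. A hidden counter $c_i$ tracks the contribution of record $i$ to these differences. Once $c_i>8KT$, the record is called *heavy* and no longer enters the Gaussian releases. A public matrix $S$ then stands in for the heavy records.

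---

**Algorithm 1: DP-Path**

**Initialize:** Set all $c_i=0$, $S=0$, $\bar x_\varnothing=0$ and $\bar v_\varnothing=\nabla f(0)+P_\varnothing/\sqrt T$. Start SV with privacy parameters $(\epsilon/2,\delta/3)$, threshold $\beta$ and cap $M$. Every vector $P$ is a fresh draw from $\mathcal N(0,I_d)$.

**For** each knot $u$ in order of increasing level, with parent $u'$:

1. **For** $t=1,\dots,T$:
   - $x_t=\sum_{e\in\mathcal E}\pi_t(e)\,e$, where $\pi_t$ is the distribution proportional to $\exp(-\eta\sum_{s<t}\langle w_s,e\rangle)$;
   - $\Delta_t=x_t-\bar x_{u'}$ and $H^{\mathrm h}=\frac1n\sum_{i:\,c_i>8KT}a_ia_i^T$;
   - $S\leftarrow\mathrm{Correct}(S,\Delta_t)$;
   - $v_t=\bar v_{u'}+S\Delta_t+\big[(H-H^{\mathrm h})\Delta_t+P_t\big]$;
   - $y_t=\min\{0,g(x_t)+u\}$ and $w_t=v_t+(g(x_t)-y_t+u)\,g'(x_t)$;
   - $c_i\leftarrow c_i+\langle a_i,\Delta_t\rangle^2$ for all $i$.
2. Set $\bar x_u=\frac1T\sum_tx_t$, $\ \bar v_u=\frac1T\sum_tv_t$ and $\hat f_u=\frac12\langle\bar x_u,\bar v_u+\bar v_\varnothing\rangle$.

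**Output:** $\hat x(\lambda)=\bar x_u$, where the knot $u$ minimizes $\hat f_u+\lambda g(\bar x_u)$.

---

The matrix $S$ stays in $\mathcal S=\{S\succeq0:S_{ll}\le\varphi\text{ for all }l\}$. With $W=S+\varphi I$ and $W'=S'+\varphi I$, define

$$\mathrm{Div}(S',S)=\operatorname{tr}(W^{-1}W')-\log\det(W^{-1}W')-d .$$

---

**Algorithm 2: Correct$(S,\Delta)$**

1. Submit the queries $\langle e,(H^{\mathrm h}-S)\Delta\rangle$, $e\in\mathcal E$, to SV one at a time. If all answers are $\bot$, return $S$.
2. At the first $e$ answered $\top$, replace $S$ by
$$\arg\min\big\{\mathrm{Div}(S',S):\ S'\in\mathcal S,\ \langle e,(S'-S)\Delta\rangle\ge\beta/2\big\},$$
and restart Step 1.

If SV halts or the program is infeasible, abort Algorithm 1 and output $\hat x\equiv0$.

---

### B. Privacy and Utility Analysis

Both guarantees use the following condition, with a sufficiently large $C$:

$$n\ \ge\ C\log^3(2d/\alpha)\,\frac{\sqrt{d\log(1/\delta)}}{\epsilon\,\alpha^{6/5}}. \tag{3}$$

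**Theorem 1 (Privacy guarantee).** *Under Assumptions 1 and 2 and condition (3), DP-Path is $(\epsilon,\delta)$-DP.*

Appendix A proves Theorem 1. For utility, fix a minimizer $x_u^*$ of $\Phi_u$ on $\mathcal X$. Let $\psi$ be $\chi(g+u)$ plus the indicator of $\mathcal X$, and choose the subgradient $\psi'(x_u^*)=-\nabla f(x_u^*)$. The criterion of [6] becomes

$$\begin{aligned}R_u(x)={}&f(x)-f(x_u^*)-\langle\nabla f(x_u^*),x-x_u^*\rangle\\&+\psi(x)-\psi(x_u^*)-\langle\psi'(x_u^*),x-x_u^*\rangle .\end{aligned} \tag{4}$$

The whole expression equals $\Phi_u(x)-\Phi_u(x_u^*)$, which measures accuracy. Its first line equals $\frac12\|x-x_u^*\|_H^2$, and the average counter grows by $\|\Delta_t\|_H^2$ per step. A small criterion therefore keeps the heavy records few.

**Theorem 2 (Utility guarantee).** *Under the same conditions, DP-Path has $\mathrm{Err}\le9\alpha$. Consequently,*

$$\mathrm{Err}=\tilde O\big((\sqrt d/N)^{5/6}\big)$$

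*is achievable. The algorithm evaluates $\tilde O(n\alpha^{-5/2})$ per-record gradients and solves $\tilde O(d\alpha^{-2/5})$ convex programs over $d\times d$ matrices.*

Appendix B proves Theorem 2. The exponent comes from a balance of two costs. Up to logarithms, the Gaussian releases need $N\ge\sqrt{dK}/\alpha$. The heavy records form a fraction $O(K^{-2})$, so their model needs $N\ge\sqrt d/(K^2\alpha^2)$. The two requirements meet at $K=\alpha^{-2/5}$.

### C. Algorithms for Small and Large Dimension

Standard methods suffice at the two ends of the dimension range. For small $d$, we perturb the sufficient statistics. For large $d$, we run the private Frank–Wolfe method of [5] at every knot.

**Theorem 3.** *Under Assumptions 1 and 2, there is an $(\epsilon,\delta)$-DP mechanism with $\mathrm{Err}=\tilde O(d/N)$. For $g=\|\cdot\|_1$, there is also one with $\mathrm{Err}=\tilde O(N^{-4/7})$.*

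Appendix C gives the details.

## V. Optimality Results

### A. Lower Bound for the Lasso

Let $\alpha_*=\min\{d/N,\ (\sqrt d/N)^{5/6},\ N^{-4/7}\}$.

**Theorem 4 (Lower bound).** *There is a universal $c_1>0$ with the following property. Let $g=\|\cdot\|_1$ and $\delta\le c_1/n$. For every $(\epsilon,\delta)$-DP mechanism, there are a dataset satisfying Assumption 1 and a weight $\lambda\in[0,1]$ such that*

$$\mathbb E\,F_\lambda(\hat x(\lambda))-\min_{\mathcal X}F_\lambda\ \ge\ c_1\,\alpha_*/\log N .$$

The proof is in Appendix D. Two public rows make the Lasso activate different *selector* features as $\lambda$ changes. Each selector exposes one block of secret features, combined across classes of records with one Hadamard sign pattern. An accurate path allows this transform to be inverted, which contradicts privacy.

### B. Comparison of Rates

By Theorems 2–4, the minimax error of the Lasso path is $\alpha_*$ up to logarithmic factors. Table I omits those factors.

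**Table I. Error of the private Lasso, with $N=n\epsilon$.**

| Dimension | One model (upper bound [5]) | Whole path (upper and lower bound) |
|---|---|---|
| $d\le N^{2/7}$ | $\sqrt d/N$ | $d/N$ |
| $N^{2/7}\le d\le N^{22/35}$ | $\sqrt d/N$ | $(\sqrt d/N)^{5/6}$ |
| $d\ge N^{22/35}$ | $\min\{\sqrt d/N,\ N^{-2/3}\}$ | $N^{-4/7}$ |

For example, at $d=\sqrt N$ one model has error $N^{-3/4}$. Composition releases the path with error $N^{-3/5}$, and the optimal error is $N^{-5/8}$. The first two rows also give the worst-case rate over all regularizers satisfying Assumption 2.

## VI. Conclusions and Further Work

We determined the minimax error of the private Lasso path in every dimension, up to logarithmic factors. The new algorithm uses a Bregman convergence criterion to show that few records can exhaust their budgets, and it models those records separately.

The logarithmic factors remain open. So do the corresponding rates for logistic loss and for pure differential privacy. For a particular graph penalty, it would be useful to know which properties of the graph make its path cheaper than the worst case.

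## Appendix A: Proof of Theorem 1

We begin with a composition lemma in the spirit of [17].

**Lemma 2.** *Consider an adaptive sequence of releases, each with standard Gaussian noise. For two neighboring datasets, let $m_s$ be the difference of the means of release $s$, given the earlier transcript. Suppose that $\sum_s\|m_s\|^2\le V$ for every such pair and every transcript. Then the sequence is $(V/2+\sqrt{2V\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$.*

*Proof.* Under the second dataset, with noise vectors $P_s$, the likelihood ratio is $Z=\exp\sum_s(\langle m_s,P_s\rangle-\|m_s\|^2/2)$. The variable $\exp\sum_s(q\langle m_s,P_s\rangle-q^2\|m_s\|^2/2)$ has mean 1. Hence $\mathbb EZ^q\le e^{q(q-1)V/2}$, which is $(q,qV/2)$-RDP. Convert to DP and optimize over $q$. ∎

*Proof of Theorem 1.* The output depends on the data only through $\bar v_\varnothing$, the bracketed terms in $v_t$, and the answers of SV. These determine all the $\Delta_t$. Given the transcript, the counter of a record depends on that record alone. In particular, each SV query has sensitivity at most $4/n$, since $\|\Delta_t\|_1\le2$.

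A record contributes $a_i\langle a_i,\Delta_t\rangle/n$ to a Gaussian release only while $c_i\le8KT$. Each step raises $c_i$ by at most 4. Its squared contributions therefore sum to at most $12dKT/n^2$ along every transcript. For a replaced record, the squared differences sum to at most $48dKT/n^2$.

The release $\sqrt T\,\bar v_\varnothing$ adds $4dT/n^2$, so Lemma 2 applies with $V=52dKT/n^2$. We have $K<2\alpha^{-2/5}$ and $T=O(\alpha^{-2}\log^4(2d/\alpha))$. By (3), the Gaussian releases are $(\epsilon/2,\delta/3)$-DP.

The Gaussian releases and SV are interleaved, so we use a hybrid argument [25]. Let $\mathcal A(D_1,D_2)$ run the former on $D_1$ and the latter on $D_2$, each with its own counters. When one argument is fixed, that component is part of the adaptive analyst facing the other. Thus

$$\begin{aligned}\Pr[\mathcal A(D,D)\in O]&\le e^{\epsilon/2}\Pr[\mathcal A(D,D')\in O]+\delta/3\\&\le e^\epsilon\Pr[\mathcal A(D',D')\in O]+(1+e^{1/2})\delta/3 .\end{aligned}$$

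The last term is at most $\delta$. ∎

## Appendix B: Proof of Theorem 2

Two lemmas are needed. The first concerns the criterion, and the second concerns the corrections.

**Lemma 3.** *For all $x\in\mathcal X$ and $u,u'\in[-1,1]$:*

(a) $\|x-x_u^*\|_H^2\le2R_u(x)$.

(b) $\|x_u^*-x_{u'}^*\|_H\le|u-u'|/2$.

(c) *Each $\lambda\in[0,1]$ has a point $u_\lambda\in[-1,1]$, independent of $x$ and $u$, such that*
$$F_\lambda(x)-\min_{\mathcal X}F_\lambda\le R_u(x)+(u-u_\lambda)^2/2 .$$

*Proof.* (a) The second line of (4) is nonnegative. The same argument gives this quadratic growth for $F_\lambda$ around any of its minimizers.

(b) Put $v=g(x_u^*)+u$ and $\lambda=\chi'(v)=\max\{v,0\}$. Define $v'$ and $\lambda'$ likewise. For $x\in\mathcal X$ and $\theta\in[0,1]$, optimality of $x_u^*$, convexity, and monotonicity of $\chi$ give

$$0\le\theta\big(f(x)-f(x_u^*)\big)+\chi\big(v+\theta(g(x)-g(x_u^*))\big)-\chi(v).$$

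Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $x_u^*$ minimizes $F_\lambda$. Adding the growth inequalities for $F_\lambda$ and $F_{\lambda'}$ yields

$$\begin{aligned}\|x_u^*-x_{u'}^*\|_H^2&\le(\lambda-\lambda')\big[(u-u')-(v-v')\big]\\&\le(\lambda-\lambda')(u-u')-(\lambda-\lambda')^2\le(u-u')^2/4 .\end{aligned}$$

(c) Let $x_\lambda$ minimize $F_\lambda$, and set $u_\lambda=\lambda-g(x_\lambda)$. For every $v$,

$$0\le\chi(v)-\chi(\lambda)-\lambda(v-\lambda)\le(v-\lambda)^2/2 .$$

Use the left inequality at $v=g(x)+u$ and the right one at $v=g(x_\lambda)+u$. This gives

$$F_\lambda(x)-F_\lambda(x_\lambda)\le\Phi_u(x)-\Phi_u(x_\lambda)+(u-u_\lambda)^2/2,$$

and $\Phi_u(x)-\Phi_u(x_\lambda)\le R_u(x)$. ∎

**Lemma 4.** *Suppose that, up to some moment, at most $\varphi n$ records are heavy and all SV answers are accurate in the sense of Lemma 1. Then the algorithm has not aborted by that moment.*

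*Proof.* Throughout this period, $H^{\mathrm h}\in\mathcal S$. We track the nonnegative potential $\mathrm{Div}(H^{\mathrm h},S)$, which starts at 0.

When records become heavy, $H^{\mathrm h}$ grows by a matrix $E\succeq0$. The potential grows by at most $\operatorname{tr}(W^{-1}E)\le\operatorname{tr}(E)/\varphi$. The total growth is thus at most $\operatorname{tr}(H^{\mathrm h})/\varphi\le d$.

After an answer $\top$, the matrix $H^{\mathrm h}$ is feasible in Algorithm 2. Let $S^+$ be the solution and $W^+=S^++\varphi I$. Div is the Bregman divergence of $-\log\det(S+\varphi I)$. By the Pythagorean inequality for Bregman projections, the potential drops by at least $\mathrm{Div}(S^+,S)$.

The entries of $W$ are at most $2\varphi$ in absolute value, so $\|W^{1/2}e\|\,\|W^{1/2}\Delta\|\le4\varphi$. Since $\langle e,(W^+-W)\Delta\rangle\ge\beta/2$, some eigenvalue $\omega$ of $W^{-1/2}W^+W^{-1/2}$ satisfies $|\omega-1|\ge\beta/(8\varphi)$. As $\beta/(8\varphi)\le1$,

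$$\mathrm{Div}(S^+,S)\ge\omega-1-\log\omega\ge\frac{\beta^2}{256\varphi^2}.$$

An $M$-th answer $\top$ would allow a total drop greater than $d$, which is impossible. ∎

*Proof of Theorem 2.* Draw all Gaussian vectors in advance. Consider the event that the following hold:

- Every vector $P$ satisfies $\|P\|_\infty\le B$.
- At every knot, $\|\sum_{t\le T}P_t\|_\infty\le B\sqrt T$.
- At every knot $u$ and every executed step $t$, $|\sum_{s\le t}\langle P_s,x_s-x_u^*\rangle|\le2B\sqrt T$.
- All SV answers are accurate.

The sums in the third item are martingales with conditionally Gaussian increments of variance at most 4. The first three items therefore fail with probability at most $8kTd\,e^{-B^2/2}=\alpha/2$.

SV receives at most $2d(kT+M)$ queries, and $M=O(dL^2\alpha^{-2/5})$. By (3) and Lemma 1, the fourth item fails with probability at most $\alpha/2$. We work on this event, and note that $B\ge3$ and $B^2/\sqrt T\le\beta\le\alpha/4$.

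We show by induction over the steps that each step starts with at most $\varphi n$ heavy records, and that its call to Correct returns with

$$\|(H^{\mathrm h}-S)\Delta_t\|_\infty\le\beta. \tag{5}$$

Assume both statements for all earlier steps.

*Gradient error.* For those steps,

$$v_t-\nabla f(x_t)-P_t=\big[\bar v_{u'}-\nabla f(\bar x_{u'})\big]+(S-H^{\mathrm h})\Delta_t .$$

The error $\|\bar v_\varnothing-\nabla f(0)\|_\infty$ is at most $\beta$. Since $\nabla f$ is affine, averaging the identity shows that the error grows by at most $2\beta$ per level. At level $\ell$, for completed knots and completed steps respectively,

$$\|\bar v_u-\nabla f(\bar x_u)\|_\infty\le(2\ell+3)\beta,\qquad\|v_t-\nabla f(x_t)-P_t\|_\infty\le(2\ell+2)\beta\le\alpha. \tag{6}$$

*The criterion.* By (6), $w_t$ is a subgradient of $\Phi_u$ at $x_t$, plus $P_t$, plus a vector of $\ell_\infty$-norm at most $\alpha$. In particular, $\|w_t\|_\infty\le4+B+\alpha\le3B$. The regret bound for exponential weights [26] gives, for every $x\in\mathcal X$,

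$$\sum_{s\le t}\langle w_s,x_s-x\rangle\le\frac{\log(2d)}\eta+\frac\eta2\sum_{s\le t}\|w_s\|_\infty^2\le3B^2\sqrt T .$$

Taking $x=x_u^*$, every completed prefix of steps at a knot satisfies

$$\sum_{s\le t}R_u(x_s)\le3B^2\sqrt T+2B\sqrt T+2\alpha T\le3\alpha T. \tag{7}$$

By convexity, $R_u(\bar x_u)\le3\alpha$ at every completed knot.

*The counters.* At a knot of level $\ell\ge1$, write

$$\Delta_s=(x_s-x_u^*)+(x_u^*-x_{u'}^*)+(x_{u'}^*-\bar x_{u'}).$$

Lemma 3(a,b), inequality (7) and $\alpha<4\cdot4^{-\ell}$ give

$$\sum_{s\le t}\|\Delta_s\|_H^2\le3T\big(6\alpha+\tfrac14 4^{-\ell}+6\alpha\big)\le145\,T\,4^{-\ell}.$$

Level $\ell$ has $2^\ell$ knots, so the levels $\ell\ge\ell_0$ have added at most $290T/K$ to the average counter. The levels below $\ell_0$ contain fewer than $K$ knots and add at most $4KT$ to each counter.

A heavy record must therefore have received more than $4KT$ from the levels $\ell\ge\ell_0$. By Markov's inequality, the heavy fraction at the current step is at most $290/(4K^2)\le\varphi$. Lemma 4 shows that Correct returns, and its final $2d$ answers $\bot$ imply (5). The induction is complete.

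*The output.* Since $f$ is quadratic, $f(x)-f(0)=\frac12\langle x,\nabla f(x)+\nabla f(0)\rangle$. By (6), $\hat f_u$ is within $(L+2)\beta\le\alpha$ of $f(\bar x_u)-f(0)$.

Every $u_\lambda$ is within $2^{-L}\le\sqrt\alpha$ of a knot. By Lemma 3(c), the model at that knot has excess at most $3.5\alpha$ for $F_\lambda$. Selecting with $\hat f_u$ loses at most $2\alpha$ more. Off the event, the excess is at most 3. Hence $\mathrm{Err}\le9\alpha$.

For the rate, take $\alpha=\big(C\log^3(2dn)\sqrt{d\log(1/\delta)}/N\big)^{5/6}$. If this exceeds $1/2$, output the zero path. The operation counts are $O(nkT)$ and at most $M$. ∎

## Appendix C: Proof of Theorem 3

*Small dimension.* The pair $(H,\frac1n\sum_ib_ia_i)$ has Euclidean sensitivity at most $3d/n$. The Gaussian mechanism releases it with expected maximum entrywise error $\tilde O(d/N)$. Replace the noisy matrix by a nearest positive semidefinite matrix in the entrywise maximum norm, which at most doubles its error.

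The resulting convex quadratic $\hat f$ approximates $f-f(0)$ uniformly on $\mathcal X$, with expected error $\tilde O(d/N)$. Let $\hat x(\lambda)$ minimize $\hat f+\lambda g$ on $\mathcal X$.

*Large dimension.* The set $\{(x,y):\|x\|_1\le y\le1\}$ is the convex hull of $(0,0)$ and the points $(e,1)$, $e\in\mathcal E$. On this set, $\Psi_u(x,y)=f(x)+\chi(y+u)$ is at least $\Phi_u(x)$ and has the same minimum. A step of relative length $\theta$ toward a vertex has linearization error at most $5\theta^2/2$.

At each knot, run $T'=\lceil1/\alpha\rceil$ Frank–Wolfe steps with $\theta_t=2/(t+2)$, starting at $t=0$. Choose each vertex by the exponential mechanism. Then release $f$ at the final point with Laplace noise. All scores and values have sensitivity at most $4/n$.

Give each operation the privacy parameter $\epsilon_0=\epsilon/(C\sqrt{kT'\log(1/\delta)})$. Advanced composition [4] yields $(\epsilon,\delta)$-DP. With probability at least $1-\alpha$, all selection and value errors are at most $\zeta=C\log(2d/\alpha)/(n\epsilon_0)$.

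On this event, the optimality gaps satisfy

$$\mathrm{gap}_{t+1}\le(1-\theta_t)\,\mathrm{gap}_t+\theta_t\zeta+5\theta_t^2/2 .$$

Induction gives $\mathrm{gap}_{T'}\le\zeta+10/(T'+2)$. Select a knot for each $\lambda$ as in Algorithm 1. Lemma 3(c) then gives $\mathrm{Err}=O(\alpha+\zeta)$. Since $\zeta=\tilde O(\alpha^{-3/4}/N)$, the choice $\alpha=\frac12N^{-4/7}$ proves the claim. ∎

## Appendix D: Proof of Theorem 4

We first prove two standard facts in the form we need. The first is the fingerprinting argument of [22], [23].

**Lemma 5.** *Let $\mu$ be uniform on $[-1,1]^J$. Given $\mu$, let $\xi_1,\dots,\xi_r\in\{\pm1\}^J$ have independent entries and mean $\mu$, and let $\bar\xi$ be their average. If $Y\in[-1,1]^J$ is an $(\epsilon,\delta)$-DP function of $\xi_1,\dots,\xi_r$, then*

$$\mathbb E\langle\bar\xi,Y\rangle\le3r\epsilon\sqrt J+6r\delta J .$$

*Proof.* The posterior mean of $\mu$ is $r\bar\xi/(r+2)$. Hence the variables $Z_l=\langle Y,\xi_l-\mu\rangle$ satisfy $\sum_l\mathbb EZ_l=\frac{2r}{r+2}\mathbb E\langle\bar\xi,Y\rangle$.

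Let $Y'$ be the output after resampling $\xi_l$, and put $Z_l'=\langle Y',\xi_l-\mu\rangle$. Then $\mathbb EZ_l'=0$, $\mathbb E|Z_l'|\le\sqrt J$ and $|Z_l|,|Z_l'|\le2J$. Applying DP to the positive and negative parts gives

$$\mathbb EZ_l\le\sinh(\epsilon)\,\mathbb E|Z_l'|+4\delta J\le2\epsilon\sqrt J+4\delta J .$$

Sum over $l$ and use $2r/(r+2)\ge2/3$. ∎

**Lemma 6.** *If $\delta\le1/(20n)$, then every $(\epsilon,\delta)$-DP mechanism has expected excess at least $1/(20N)$ at $\lambda=0$ on some dataset.*

*Proof.* Let $D_\pm$ consist of $r=\lfloor1/\epsilon\rfloor$ copies of $(e_1,\pm1)$, padded with zero records. By group privacy, on one of the two datasets the first output coordinate fails to have the sign of the labels with probability at least $1/5$. Such an output has excess at least $r/(2n)\ge1/(4N)$. ∎

*Proof of Theorem 4.* By Lemma 6, we may assume that $d\ge3$ and that $N$ exceeds a large constant. Below, $c>0$ is a sufficiently small constant, $\delta\le c/n$, and the constants in $O(\cdot)$ do not depend on $c$.

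**Step 1: Parameters.** Put $d'=\lfloor d/3\rfloor$, and let $\alpha$ be $\alpha_*$ with $d'$ in place of $d$. Then $\alpha\ge\alpha_*/5$ and

$$(\alpha N)^2=\min\{d'^2,\ d'\alpha^{-2/5},\ \alpha^{-3/2}\}.$$

Define $s_0=\min\{d',1/\alpha\}$, $K_0=\min\{d',\alpha^{-2/5}\}$ and $G_0=(\alpha N)^2/(K_0s_0)$. All three are at least 1. Round them down to powers of two $s,K,G$, and put $J=Gs$. Then

$$K\le s\le\frac1\alpha,\quad K\le\alpha^{-2/5},\quad KG\le\alpha^{-1/2},\quad J\le d',\quad\frac{(\alpha N)^2}8\le KJ\le(\alpha N)^2\le N^{6/7}. \tag{8}$$

Let $\Lambda=\sqrt{8\log N}$ and $r=\lfloor c\sqrt J/(\epsilon\Lambda)\rfloor$. If $r=0$, then $\alpha N\le3J\le3\Lambda^2/c^2$, and Lemma 6 proves the theorem. Assume $r\ge1$, and set

$$n_0=\lfloor n/12\rfloor,\qquad p=Kr/n_0,\qquad\rho=p/\sqrt K .$$

By (8), and because $\alpha\Lambda$ is bounded,

$$2c\alpha\le\rho\Lambda\le24c\alpha,\qquad p\le24c\alpha^{4/5},\qquad(2\rho\Lambda+p)^2=O(c)\rho. \tag{9}$$

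Suppose that a mechanism has expected excess at most $c\rho$ for every dataset and every $\lambda$. We derive a contradiction. This suffices, since $\rho\ge2c\alpha/\Lambda$.

**Step 2: The dataset.** Write $x=(t,z)$.

The selector vector $t$ has one coordinate for each $\nu=(j,\gamma)\in[K]\times[G]$. Its row and column sums are $t_{j\cdot}$ and $t_{\cdot\gamma}$.

The vector $z=(z^+,z^-)$ lies in $\mathbb R^J\times\mathbb R^J$, where $\mathbb R^J$ is divided into $G$ blocks of length $s$. Put $w=z^+-z^-$. Let $Z_\gamma$ be the sum of the $2s$ entries of $z$ in block $\gamma$, and let $Z=\sum_\gamma Z_\gamma$.

This uses $KG+2J\le d$ coordinates. All other features are zero. Deleting their coefficients cannot increase $F_\lambda$, so we ignore them.

Give each selector the position

$$\theta_{(j,\gamma)}=\frac12+\frac{j-1}{2K}+\frac{\gamma-1}{4KG}\in[\tfrac12,1].$$

Distinct positions differ by at least $1/(4KG)\ge\sqrt\alpha/4$. Positions with different $j$ differ by at least $1/(4K)\ge\alpha^{2/5}/4$.

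Let $Q$ be a $K\times K$ Hadamard matrix. Independently for each class $i\in[K]$, draw $\mu_i$ and $\xi_{i1},\dots,\xi_{ir}$ as in Lemma 5. Define

$$\begin{aligned}\tilde f(x)={}&\frac1{32}\Big(\sum_\nu\theta_\nu t_\nu-\frac38\Big)^2+\frac1{32}\Big(\sum_\nu\theta_\nu^2t_\nu\Big)^2+\frac12\Big(Z-\frac1{64}\Big)^2\\&+\rho\Lambda\sum_\gamma(t_{\cdot\gamma}-Z_\gamma)^2+\frac{\rho s}2\|z\|^2+\frac1{2n_0}\sum_{i,l}\Big(\sum_jQ_{ij}t_{j\cdot}-\langle\xi_{il},w\rangle\Big)^2.\end{aligned} \tag{10}$$

Each of the first five terms is an average of at most $n_0$ squared losses satisfying Assumption 1. The first three need one row each. The fourth uses $G$ rows whose nonzero entries are $\pm\sqrt{2\rho\Lambda G}$. The fifth uses the $2J$ rows of a Hadamard matrix, multiplied by $\sqrt{\rho s}$. By (8) and (9), all these entries lie in $[-1,1]$.

For a term with $R$ rows, repeat each row $\lceil n_0/R\rceil$ times. Scale the rows and labels down so that their losses sum to $n_0$ times the term. This takes at most $2n_0$ records per term. The sixth term takes one record for each $\xi_{il}$, and there are $Kr\le n_0$ of these.

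Pad with zero records. The resulting dataset has $f=(n_0/n)\tilde f$, and changing one $\xi_{il}$ changes one record.

**Step 3: A good model for each selector.** Fix $\nu=(j,\gamma)$, write $\theta=\theta_\nu$, and set

$$\tau=\frac{3/8}{\theta+2\theta^3}\in[\tfrac18,\tfrac12],\qquad\tilde\lambda=\frac{\tau\theta^4}{16}\in[2^{-11},2^{-7}],\qquad m=\frac1{64}-\tilde\lambda\in[2^{-7},2^{-6}].$$

Let $\tilde F=\tilde f+\tilde\lambda\|\cdot\|_1$. At the public weight $\lambda_\nu=(n_0/n)\tilde\lambda$, we have $F_{\lambda_\nu}=(n_0/n)\tilde F$. Define

$$\sigma_j=K^{-1/2}\sum_iQ_{ij}\mu_i,\qquad\hat\sigma_j=K^{-1/2}\sum_iQ_{ij}\bar\xi_i .$$

Let $x^\circ=(\tau e_\nu,z^\circ)$, where $z^\circ$ equals $m/(2s)$ on the $2s$ coordinates of block $\gamma$ and vanishes elsewhere. By orthogonality of $Q$, the linear part of the sixth term of (10), expanded at $x^\circ$, is

$$p\tau(t_{j\cdot}-\tau)-\rho\tau\langle\hat\sigma_j,w\rangle. \tag{11}$$

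Obtain $x^\dagger$ from $x^\circ$ by setting $z^\pm=\frac m{2s}(1\pm\operatorname{sgn}\sigma_j)$ on block $\gamma$. Both points have $\ell_1$-norm $\tau+m\le1$. Only the last two terms of (10) change, and the fifth grows by $\rho m^2/4$.

A coordinate $\sigma$ of $\sigma_j$ has $\mathbb E\sigma^2=1/3$ and $\mathbb E\sigma^4\le1/3$. Hölder's inequality gives $1/3\le\mathbb E|\sigma|\le1$, so $\mathbb E\langle\hat\sigma_j,w^\dagger\rangle\ge m/3$.

The coordinatewise products of $\xi_{il}$ and $\operatorname{sgn}\sigma_j$ are independent signs. By symmetry, each has mean $Q_{ij}\mathbb E|\sigma|/\sqrt K$. Hence

$$\mathbb E\langle\xi_{il},w^\dagger\rangle^2\le m^2(1/s+1/K)\le2m^2/K .$$

The quadratic part of the sixth term thus has expectation at most $pm^2/K\le\rho m^2$. Since $m\le\tau/8$,

$$\mathbb E\big[\tilde F(x^\dagger)-\tilde F(x^\circ)\big]\le-\rho m\Big(\frac\tau3-\frac{5m}4\Big)\le-2^{-13}\rho. \tag{12}$$

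**Step 4: Every good model correlates with the secret.** At $x^\circ$, the derivative of the first two terms of (10) in $t_{\nu'}$ is

$$-\tilde\lambda+\frac{\tau\theta^2}{16}(\theta_{\nu'}-\theta)^2\in[-\tilde\lambda,0],$$

and $\tau\theta^2/16\ge2^{-9}$. The derivative of the third term in each coordinate of $z$ is $-\tilde\lambda$.

Take any $x\in\mathcal X$. Put

$$E_1=\sum_{\nu'}\theta_{\nu'}t_{\nu'}-\tau\theta,\qquad E_2=Z-m,\qquad\kappa=2\rho\Lambda(\tau-m)-\rho m/2 .$$

Then $\rho\tau\Lambda\le\kappa\le\rho\Lambda\le\tilde\lambda$. Expand (10) at $x^\circ$ and discard the nonnegative quadratic parts of its second, fourth and sixth terms. Using (11), we get $\tilde F(x)-\tilde F(x^\circ)\ge I_1+I_2$, where

$$I_1=2^{-9}\sum_{\nu'\ne\nu}(\theta_{\nu'}-\theta)^2|t_{\nu'}|+\frac{E_1^2}{32}+2\rho\Lambda(\tau-m)(t_{\cdot\gamma}-\tau)+p\tau(t_{j\cdot}-\tau),$$

$$I_2=\tilde\lambda(\|z\|_1-Z)+\frac{E_2^2}2-\kappa(Z_\gamma-m)+\frac{\rho s}2\|z-z^\circ\|^2-\rho\tau\langle\hat\sigma_j,w\rangle .$$

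We first bound $I_1$. For any set $\mathcal I$ of selectors containing $\nu$, the definition of $E_1$ and $\theta\ge1/2$ give

$$\Big|\sum_{\nu'\in\mathcal I}t_{\nu'}-\tau\Big|\le2|E_1|+2\sum_{\nu'\in\mathcal I}|\theta_{\nu'}-\theta|\,|t_{\nu'}|+2\sum_{\nu'\notin\mathcal I}|t_{\nu'}| .$$

Apply this to column $\gamma$ and to row $j$. For $\nu'\ne\nu$, the coefficient of $|t_{\nu'}|$ in $I_1$ decreases by at most $2\rho\Lambda+p|\theta_{\nu'}-\theta|$ if $\nu'$ is in row $j$, and by at most $2\rho\Lambda+p$ otherwise.

By (9) and the two spacing bounds of Step 2, the decrease is $O(c)(\theta_{\nu'}-\theta)^2$ in both cases. The coefficients stay nonnegative, so

$$I_1\ge E_1^2/32-(2\rho\Lambda+p)|E_1|\ge-8(2\rho\Lambda+p)^2\ge-O(c)\rho .$$

To bound $I_2$, let $z_{\rm out}$ be the part of $z$ outside block $\gamma$. We have $Z_\gamma-m=E_2-\sum z_{\rm out}$ and $\|z\|_1-Z\ge\|z_{\rm out}\|_1-\sum z_{\rm out}\ge0$. Since $\kappa\le\tilde\lambda$, the first three terms of $I_2$ sum to at least $\kappa\|z_{\rm out}\|_1-\kappa^2/2$.

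The other blocks contribute at most $\|\hat\sigma_j\|_\infty\|z_{\rm out}\|_1$ to $\langle\hat\sigma_j,w\rangle$. Also $\|z-z^\circ\|^2\ge\|w_\gamma\|^2/2$, where the subscript $\gamma$ denotes restriction to that block. Therefore

$$I_2\ge-\frac{\kappa^2}2-\rho\max\{\|\hat\sigma_j\|_\infty-\Lambda,0\}+\frac{\rho s}4\|w_\gamma\|^2-\rho\tau\langle\hat\sigma_{j\gamma},w_\gamma\rangle .$$

Each coordinate of $\hat\sigma_j$ is a sum of $K$ independent centered variables bounded by $K^{-1/2}$. By Hoeffding's inequality, the maximum above has expectation at most $2\sqrt K\,Je^{-\Lambda^2/2}\le2N^{-3}$.

Now take $x=\hat x(\lambda_\nu)$. Our supposition gives $\mathbb E[\tilde F(x)-\tilde F(x^\dagger)]\le24c\rho$. Combining this with (12) and the bounds on $I_1$ and $I_2$,

$$\mathbb E\Big[\tau\langle\hat\sigma_{j\gamma},w_\gamma\rangle-\frac s4\|w_\gamma\|^2\Big]\ge2^{-13}-O(c)-2N^{-3}\ge2^{-14}. \tag{13}$$

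**Step 5: Decoding.** For each $j$, define $y_j\in\mathbb R^J$ block by block. Its block $\gamma$ is the vector $s\tau w_\gamma$ obtained from $\hat x(\lambda_{(j,\gamma)})$. Since $\tau\le1/2$, summing (13) over all selectors gives

$$\sum_j\mathbb E\big[\langle\hat\sigma_j,y_j\rangle-\|y_j\|^2\big]\ge2^{-14}KJ .$$

Put $Y_i=K^{-1/2}\sum_jQ_{ij}y_j$. The matrix $K^{-1/2}Q$ is orthogonal, so the left side equals $\sum_i\mathbb E[\langle\bar\xi_i,Y_i\rangle-\|Y_i\|^2]$. Some class $i$ contributes at least $2^{-14}J$.

Clipping $Y_i$ to $[-1,1]^J$ cannot decrease its contribution, because $\bar\xi_i\in[-1,1]^J$. The clipped vector $Y$ therefore satisfies $\mathbb E\langle\bar\xi_i,Y\rangle\ge2^{-14}J$.

The vector $Y$ is computed from the published path alone, and the other classes are independent of class $i$. Thus $Y$ is an $(\epsilon,\delta)$-DP function of $\xi_{i1},\dots,\xi_{ir}$. Lemma 5, with $r\epsilon\le c\sqrt J$ and $r\delta\le c$, gives $\mathbb E\langle\bar\xi_i,Y\rangle\le9cJ$. For small $c$, this is a contradiction. ∎
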